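# A Short Proof of the Oracle Inequality for Multiple Penalty Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng and Simon showed that choosing $J$ penalty parameters on a validation set adds only a near-parametric term to the oracle error, provided the fitted model is Lipschitz in those parameters. Their route goes through an entropy integral, chaining and peeling. We prove the theorem from one quadratic inequality and two elementary tail bounds. The idea is to cut the parameter range into cells and compare the selected model with the best model in its own cell. Our bound has explicit constants and implies both the manuscript and the journal form of the theorem. It also shows that the geometric-mean term in the manuscript form is unnecessary. An example shows that the logarithm of the sample size cannot be removed.

*Keywords:* Oracle inequality, Validation set, Penalized regression

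## 1 Introduction

Consider observations
$$y_i=g^*(\boldsymbol x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
with an unknown regression function $g^*$ and independent centered errors. A regression method with $J$ penalties produces one fitted model for each vector $\boldsymbol\lambda$ of penalty parameters. To choose among these models, one fits them on part of the data and keeps the one that best predicts the rest. An oracle inequality compares the error of this choice with the smallest error in the family.

Such inequalities are classical for finite families (Györfi et al. 2002), and Lecué & Mitchell (2012) treat infinite families by entropy methods. The main theorem of Feng & Simon (2016, Theorem 1) concerns families that are Lipschitz in $\boldsymbol\lambda$. It is sharp, in that the oracle error has coefficient one. The manuscript leaves the formula provisional, and the final form is Theorem 1 of Feng & Simon (2020). Both versions obtain the result by specializing a more general theorem. The manuscript states that theorem through an entropy integral and names chaining and peeling as its proof.

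Two earlier results are closest to ours in method. For finitely many candidates in Gaussian white noise, Goldenshluger (2009, Theorem 4) proves a sharp inequality for the unsquared error. He uses normalized differences of candidates and a different selection rule. Schmidt-Hieber (2020, Lemma 4) analyzes least squares with a single cover and a maximum of normalized noise terms. His bound is in expectation, for bounded classes and Gaussian errors, and has a leading constant above one. We borrow the normalization and the single scale from this line of work. Measuring the noise against the sum of two model errors is also a known device in model selection; see Massart & Meynet (2010, proof of Theorem 7.1).

Our contribution is a way of combining these tools that leaves almost nothing to estimate. We represent each cell of a grid by its own oracle, and we measure directions from the global oracle. Passing from the selected model to its representative then cannot increase the model error, and the theorem follows by completing a square. The proof needs no localization, no trade-off parameter and no result from empirical process theory.

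Section 2 states the bound and the two forms of the Feng–Simon theorem. Section 3 explains why a logarithm of the sample size must appear. Section 4 discusses the scope of the argument, and Section 5 gives all proofs.

## 2 Main Result

### 2.1 Training/Validation Split

The data are divided into a training set $T$ and a validation set $V$, of sizes $n_T$ and $n_V$. Throughout, we condition on the covariates and on the split. We write $\Pr_T$ when we also condition on the training responses. Put
$$\langle f,h\rangle_V=\frac1{n_V}\sum_{i\in V}f(\boldsymbol x_i)h(\boldsymbol x_i),\qquad \|h\|_V^2=\langle h,h\rangle_V,$$
and define $\|\cdot\|_T$ in the same way. For a model class $\mathcal G$ and penalties $P_j$, the fitted models are
$$\hat g(\cdot|\boldsymbol\lambda)=\arg\min_{g\in\mathcal G}\ \frac12\|y-g\|_T^2+\sum_{j=1}^J\lambda_jP_j(g).\tag{1}$$
Our upper bounds hold equally for any other family computed from $T$.

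Let $\Lambda=[\lambda_{\min},\lambda_{\max}]^J$ and $\Delta=\lambda_{\max}-\lambda_{\min}$. The selected and oracle parameters are
$$\hat{\boldsymbol\lambda}\in\arg\min_{\boldsymbol\lambda\in\Lambda}\|y-\hat g(\cdot|\boldsymbol\lambda)\|_V,\qquad
\tilde{\boldsymbol\lambda}\in\arg\min_{\boldsymbol\lambda\in\Lambda}\|g^*-\hat g(\cdot|\boldsymbol\lambda)\|_V.$$
Their model errors are
$$\hat r=\|\hat g(\cdot|\hat{\boldsymbol\lambda})-g^*\|_V,\qquad r=\|\hat g(\cdot|\tilde{\boldsymbol\lambda})-g^*\|_V.$$

We make the same two assumptions as Feng and Simon.

**Definition 1.** The fitted models are *$C$-smoothly parameterized* if
$$\|\hat g(\cdot|\boldsymbol\lambda)-\hat g(\cdot|\boldsymbol\lambda')\|_V\le C\|\boldsymbol\lambda-\boldsymbol\lambda'\|_2\qquad\text{for all }\boldsymbol\lambda,\boldsymbol\lambda'\in\Lambda.$$

**Definition 2.** An error $\epsilon_i$ is *$\tau$-sub-Gaussian*, where $\tau>0$, if $Ee^{s\epsilon_i}\le e^{\tau^2s^2/2}$ for all real $s$.

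**Theorem 1.** *Let the errors be independent and the validation errors be $\tau$-sub-Gaussian. Fix a training set for which the fitted models are $C$-smoothly parameterized, and put*
$$H=J\log(1+C\Delta n_V/\tau).$$
*Then for every $u>0$,*
$$\Pr\nolimits_T\left(\hat r-r\ge5\tau\sqrt{\frac{H+u}{n_V}}\right)\le3e^{-u}.\tag{2}$$

Taking $u=n_Vt^2/(50\tau^2)$ for $t>0$ gives the convenient form
$$\Pr\nolimits_T(\hat r-r\ge t)\le3\exp\left(-\frac{n_Vt^2}{50\tau^2}\right)\qquad\text{whenever }t^2\ge\frac{50\tau^2H}{n_V}.\tag{3}$$

The remainder does not involve the oracle error. If $C$ and $\lambda_{\max}$ grow polynomially in $n_V$ and $\tau$ is fixed, then $\hat r\le r+O_p(\sqrt{J\log n_V/n_V})$.

### 2.2 The Two Forms of the Feng–Simon Theorem

The journal form concerns squared errors. Its geometric-mean term is the cross term that appears when our bound on $\hat r$ is squared.

**Corollary 1** (Feng & Simon 2020, Theorem 1). *Let the errors be independent and centered, with $B^2(Ee^{\epsilon_i^2/B^2}-1)\le b^2$ for $i\in V$. Fix a training set for which the fitted models are $C$-smoothly parameterized, and put $H'=J\log(1+C\Delta n)$. There is a constant $c$, depending only on $b$ and $B$, such that every $\delta>0$ with*
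$$\delta^2\ge c\max\left(\frac{H'}{n_V},\ r\sqrt{\frac{H'}{n_V}}\right)$$
*satisfies*
$$\Pr\nolimits_T(\hat r^2-r^2\ge\delta^2)\le c\exp\left(-\frac{n_V\delta^4}{c^2r^2}\right)+c\exp\left(-\frac{n_V\delta^2}{c^2}\right).$$

The first term is read as zero when $r=0$. The journal paper assumes a Lipschitz constant $C_\Lambda(\boldsymbol x|T)$ at each validation point, which implies Definition 1 with $C=\|C_\Lambda(\cdot|T)\|_V$.

The manuscript form concerns unsquared errors, and it assumes smoothness only when the training noise is moderate.

**Corollary 2.** *Let all errors be independent and $\tau$-sub-Gaussian, with variances at most $\sigma^2$, where $0<\sigma\le\tau$. Suppose that the fitted models are $C$-smoothly parameterized whenever $\|\epsilon\|_T\le2\sigma$. Then for every number $\delta>0$ with $\delta^2\ge50\tau^2H/n_V$,*
$$\Pr\big(\hat r-r\ge\delta,\ \|\epsilon\|_V\le2\sigma\big)\le3\exp\left(-\frac{n_V\delta^2}{50\tau^2}\right)+\exp\left(-\frac{n_T\sigma^2\delta^2}{256\tau^4}\right).$$

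The condition $\sigma\le\tau$ can always be met by enlarging $\tau$. Theorem 1 of Feng & Simon (2016) bounds the same probability by
$$c_3e^{-n_V\delta^4/(c_3^2r^2)}+c_3e^{-n_V\delta^2/c_3^2}+c_3e^{-n_T\delta^2/c_3^2}\tag{4}$$
at the threshold
$$\delta=c_1A+c_2\sqrt{Ar},\qquad A=\left(\frac{J\log(\lambda_{\max}C)+c_4}{n_V}\right)^{1/2}.\tag{5}$$
Here $c_1,c_2$ are universal and $c_3,c_4$ are unspecified.

Since $r$ depends on $T$, that statement can be read in two ways. One may condition on a training set with $\|\epsilon\|_T\le2\sigma$, and then it follows from (3). Or one may put a non-random value in place of $r$ in (4) and (5), and then it follows from Corollary 2. In both cases take
$$c_1=\sqrt{50},\qquad c_3=\max(3,\,16\tau^2/\sigma),$$
any $c_2\ge0$, and any $c_4>0$ with $J\log(\lambda_{\max}C)+c_4\ge\tau^2H$. Neither the first term of (4) nor the geometric mean in (5) is needed.

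## 3 Dependence on the Validation Set Size

If $\tau=1$, $\lambda_{\min}\ge0$ and $\lambda_{\max}C\ge1$, we may take $c_4=J\log(2n_V)$. A term of this order also appears in Lemma 1 of the manuscript and in the journal theorem. One might suspect that using a single grid is responsible for it. The next example shows that no proof can avoid it, even for one lasso penalty.

**Proposition 1.** *For every large $n_V$ there is a problem of the form (1), with $J=C=1$, $\Lambda=[1,2]$ and standard normal errors, that has the following property. For every training set with $\|\epsilon\|_T\le2$ we have $r=0$, and uniformly over these training sets,*
$$\Pr\nolimits_T\left(\hat r\ge\sqrt{\frac{\log n_V}{5n_V}}\right)\to1\qquad\text{as }n_V\to\infty.$$

So if $c_4$ in (5) stayed bounded as $n_V$ grew, the probability being bounded could tend to one.

## 4 Discussion

Peeling is normally used because the variance of the noise term grows with the unknown error $\hat r$. In our proof this growth appears as a factor $\hat r+r$, which is also a factor of the excess risk $\hat r^2-r^2$. Elementary algebra therefore handles all values of $\hat r$ at once. Chaining is unnecessary because refining a $J$-dimensional grid costs only a logarithm, and Proposition 1 shows that a logarithm must be paid in any case.

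The proof uses the optimality of $\hat{\boldsymbol\lambda}$ only in a comparison with $\tilde{\boldsymbol\lambda}$. Suppose an algorithm returns a parameter whose mean squared validation error exceeds that of $\tilde{\boldsymbol\lambda}$ by at most $\xi\ge0$. Then $\xi$ is added to the upper bounds in (7) below, and (2) holds with $\sqrt\xi$ added to the remainder.

We have not treated the separate results of Feng and Simon on $K$-fold cross-validation or on classes satisfying a general entropy condition. For large nonparametric classes, a single scale can give a worse rate than chaining.

## 5 The Proof

### Proof of Theorem 1

Write $h_{\boldsymbol\lambda}=\hat g(\cdot|\boldsymbol\lambda)-g^*$, and let $\hat h$ and $\tilde h$ be its values at $\hat{\boldsymbol\lambda}$ and $\tilde{\boldsymbol\lambda}$.

*Step 1: one oracle per cell.* Put $L=C\Delta n_V/\tau$ and $k=\lfloor L\rfloor+1$. Cut $\Lambda$ into $k^J\le e^H$ closed cubes of side $\Delta/k$. We have $(L/k)^2\le\min(L,1)\le2\log(1+L)$. Hence two values of $h_{\boldsymbol\lambda}$ on the same cube differ in norm by at most
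$$\eta=\frac{C\Delta\sqrt J}{k}\le\frac{\tau\sqrt{2H}}{n_V}.\tag{6}$$
For each cube $Q$, let $h_Q$ have the smallest norm in the compact set $\{h_{\boldsymbol\lambda}:\boldsymbol\lambda\in Q\}$. Neither $h_Q$ nor $\tilde h$ depends on the validation errors. With the convention $0/0=0$, define
$$Z=\max_Q\frac{\big(\langle\epsilon,h_Q-\tilde h\rangle_V\big)_+}{\|h_Q-\tilde h\|_V}.$$

*Step 2: completing the square.* Let $Q$ contain $\hat{\boldsymbol\lambda}$. Then $\|h_Q\|_V\le\hat r$, so $\|h_Q-\tilde h\|_V\le\hat r+r$. By the definition of $\hat{\boldsymbol\lambda}$ we have $\|\epsilon-\hat h\|_V^2\le\|\epsilon-\tilde h\|_V^2$. Expanding gives the usual basic inequality (van de Geer 2000), which we split at $h_Q$:
$$\begin{aligned}
\hat r^2-r^2&\le2\langle\epsilon,h_Q-\tilde h\rangle_V+2\langle\epsilon,\hat h-h_Q\rangle_V\\
&\le2Z(\hat r+r)+2\eta\|\epsilon\|_V.
\end{aligned}\tag{7}$$
This says that $(\hat r-Z)^2\le(r+Z)^2+2\eta\|\epsilon\|_V$. Taking square roots,
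$$\hat r-r\le2Z+\sqrt{2\eta\|\epsilon\|_V}.\tag{8}$$

*Step 3: two tail bounds.* For a fixed $v$ with $\|v\|_V=1$, independence shows that $\langle\epsilon,v\rangle_V$ is $\tau/\sqrt{n_V}$-sub-Gaussian. Chernoff's bound and a union bound over the cubes give
$$\Pr\nolimits_T\left(Z>\tau\sqrt{2(H+u)/n_V}\right)\le e^He^{-(H+u)}=e^{-u}.$$
Next, if $N$ is an independent standard normal variable, then
$$Ee^{\epsilon_i^2/(4\tau^2)}=Ee^{N\epsilon_i/(\sqrt2\,\tau)}\le Ee^{N^2/4}=\sqrt2.\tag{9}$$
By convexity, $Ee^{\|\epsilon\|_V^2/(4\tau^2)}\le\sqrt2$ as well. Markov's inequality gives
$$\Pr\nolimits_T\left(\|\epsilon\|_V>2\tau\sqrt u\right)\le\sqrt2\,e^{-u}.$$
Outside these two events, (6), (8) and $2\sqrt{Hu}\le H+u$ yield
$$\hat r-r\le\left(2^{3/2}+2^{3/4}\right)\tau\sqrt{\frac{H+u}{n_V}}<5\tau\sqrt{\frac{H+u}{n_V}}.\qquad\square$$

### Proof of Corollary 1

Put $K^2=B^2+b^2$. Jensen's and Bernoulli's inequalities give
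$$Ee^{\epsilon_i^2/K^2}\le(1+b^2/B^2)^{B^2/K^2}\le2.$$
A centered variable with this property is $c_0K$-sub-Gaussian for an absolute constant $c_0$. This is the standard equivalence of the definitions of a sub-Gaussian variable (Vershynin 2018, Proposition 2.5.2). Take $\tau=\max(1,c_0K)$, so that $H\le H'$, and take $c=450\tau^2$.

If $\hat r^2-r^2\ge\delta^2$, then
$$\hat r-r\ge\sqrt{r^2+\delta^2}-r\ge\frac{\delta^2}{2r+\delta}\ge\frac13\min\left(\delta,\frac{\delta^2}{r}\right)=:t.$$
The condition on $\delta$ gives $t^2\ge cH'/(9n_V)\ge50\tau^2H/n_V$. By (3), the probability in question is at most
$$3\exp\left(-\frac{n_V}{c}\min\left(\delta^2,\frac{\delta^4}{r^2}\right)\right).$$
Since $c\ge3$, this is at most the stated bound. $\square$

### Proof of Corollary 2

The inequality $\|\epsilon-\hat h\|_V\le\|\epsilon-\tilde h\|_V$ implies $\hat r-r\le2\|\epsilon\|_V$. The event is therefore empty unless $\delta\le4\sigma$, which we now assume. By (3), training sets with $\|\epsilon\|_T\le2\sigma$ contribute at most the first term of the bound.

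For the other training sets, put $W_i=\epsilon_i^2/(4\tau^2)$ and $\rho=\sigma^2/(4\tau^2)\le1$. Comparing power series shows that $e^{\rho w}\le1+\rho w+\rho^2e^w$ for $w\ge0$. Together with $EW_i\le\rho$ and (9), this gives $Ee^{\rho W_i}\le e^{3\rho^2}$. Hence
$$\Pr(\|\epsilon\|_T>2\sigma)=\Pr\left(\sum_{i\in T}W_i>4\rho n_T\right)\le e^{-n_T\rho^2}.$$
Finally, $\delta\le4\sigma$ gives $\rho\ge\sigma\delta/(16\tau^2)$. $\square$

### Proof of Proposition 1

Put $k=\lfloor n_V^{1/4}\rfloor$ and $a=\sqrt{\log k}$. Let $S\subset\mathbb R^{n_V}$ be the union of the segments from $0$ to $a\boldsymbol e_i$ for $i\le k$, where the $\boldsymbol e_i$ are the coordinate vectors. A path that goes out and back along every segment has $\|\cdot\|_V$-length $2ka/\sqrt{n_V}$, which is at most $1$ for large $n_V$. So there is a $1$-Lipschitz map $\gamma$ from $\mathbb R$ onto $S$ with period $1$ and $\gamma(0)=0$.

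Take distinct covariates. Let $g_\theta$ equal $\theta$ at every training point, and let its vector of validation values be $\gamma(\theta)$. Set
$$\mathcal G=\{g_\theta:\theta\in\mathbb R\},\qquad P_1(g_\theta)=|\theta|,\qquad g^*=g_4.$$
The minimizer $\hat\theta(\lambda)$ in (1) is the training mean $\bar y_T$ soft-thresholded at $\lambda$. It is $1$-Lipschitz in $\lambda$, so Definition 1 holds with $C=1$.

If $\|\epsilon\|_T\le2$, then $\bar y_T\ge2$. Thus $\hat\theta(\lambda)=\bar y_T-\lambda$ runs through a full period of $\gamma$ as $\lambda$ runs through $[1,2]$. Since $g^*$ vanishes on $V$, we have $r=0$, and $\hat h$ is a point of $S$ nearest to $\epsilon$.

Such a point $s\boldsymbol e_i$ maximizes $2s\epsilon_i-s^2$ over $0\le s\le a$ and $i\le k$. If $\max_{i\le k}\epsilon_i\ge a$, this forces $s=a$. In that case $\hat r^2=(\log k)/n_V\ge(\log n_V)/(5n_V)$ for large $n_V$. The complementary event has probability at most $\exp(-k\Pr(N\ge a))$, with $N$ standard normal. This tends to zero because $\Pr(N\ge a)\sim(2\pi k\log k)^{-1/2}$. $\square$

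## References

Feng, J. & Simon, N. (2016), 'Oracle inequalities for multiple penalty parameters', manuscript dated October 18, 2016.

Feng, J. & Simon, N. (2020), 'An analysis of the cost of hyperparameter selection via split-sample validation, with applications to penalized regression', *Statistica Sinica* **30**, 511–530. Theorem numbering follows arXiv:1903.12297.

Goldenshluger, A. (2009), 'A universal procedure for aggregating estimators', *Annals of Statistics* **37**(1), 542–568.

Györfi, L., Kohler, M., Krzyżak, A. & Walk, H. (2002), *A Distribution-Free Theory of Nonparametric Regression*, Springer.

Lecué, G. & Mitchell, C. (2012), 'Oracle inequalities for cross-validation type procedures', *Electronic Journal of Statistics* **6**, 1803–1837.

Massart, P. & Meynet, C. (2010), 'An $\ell_1$-oracle inequality for the Lasso', arXiv:1007.4791.

Schmidt-Hieber, J. (2020), 'Nonparametric regression using deep neural networks with ReLU activation function', *Annals of Statistics* **48**(4), 1875–1897.

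van de Geer, S. (2000), *Empirical Processes in M-Estimation*, Cambridge University Press.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.
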